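# Bicriteria Max-Min Fair Allocation from One Maximum Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the division of indivisible goods among $n$ agents with non-negative additive utilities. Let OPT be the largest utility that can be given to all agents at once. Golovin (2005) proved that, for every positive integer $k$, one can find in polynomial time an allocation in which at least $\lceil(1-\frac1k)n\rceil$ agents receive at least $\mathsf{OPT}/k$. We give a short, self-contained proof. The algorithm solves Golovin's linear program, forms the slots of Shmoys and Tardos with a gap in front of each agent's best good, and computes one maximum matching. Its analysis uses only König's theorem. The same proof allows any rational $\delta\in[0,1]$ in place of $1/k$, and it also yields Golovin's $n$-approximation.

**Keywords:** Max-Min Allocation, Santa Claus Problem, Bicriteria Approximation, LP Rounding, Bipartite Matching

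## 1 Introduction

One way to judge a division of goods is by the utility of the agent who fares worst. Maximizing this quantity with indivisible goods is the Max-Min Allocation problem, also called the Santa Claus problem. Even for additive utilities, it is NP-hard to approximate within a constant factor below 2 [2, 6], and the known algorithms remain far from that bound. With $n$ agents and $m$ goods, Asadpour and Saberi [1] obtained a ratio of $\tilde O(\sqrt n)$. Chen et al. [4] recently obtained $O(\sqrt n)$ with a randomized algorithm, and Chakrabarty, Chuzhoy, and Khanna [3] obtained $\tilde O(m^\epsilon)$ for each fixed $\epsilon>0$.

Constant factors become possible when a constant fraction of the agents may be left out. The main theorem of Golovin [6, Theorem 4] gives utility $\mathsf{OPT}/k$ to all but a $1/k$ fraction of the agents. Excluding agents is also considered in [1]. Davies, Guruswami, and Ren [5] proved a hardness result for this bicriteria problem, and list Golovin's theorem as the known algorithmic guarantee.

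The only proof of that theorem we know of is the original one. It cancels cycles in an LP solution until the support is a forest, and then processes each tree from the leaves upward. Inductive lemmas bound the utility that an agent loses to its descendants. A system of tokens, governed by two invariants and two kinds of failure event, spreads the charge for excluded agents among the subtrees.

Our proof builds on a different rounding method. Adapting work of Lenstra, Shmoys, and Tardos [7], Bezáková and Dani [2] showed that a fractional allocation can be rounded so that each agent loses at most the value of one good. A standard proof of this fact uses the slots of Shmoys and Tardos [10]: sort each agent's fractional goods, cut them into slots of unit size, match slots to goods, and compare each slot with the next. See [8, Appendix D.1] for a recent account. This bound says nothing about the bicriteria problem as it stands, because one good may be worth all of OPT.

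**Summary of Results.** We prove Golovin's theorem by making one change to the slot construction: each agent leaves the first $\delta$ of its first slot empty. This gap has two effects.

1. The gaps have total length $\delta n$, so a maximum matching misses at most $\delta n$ slots.
2. The first slot holds at most a $1-\delta$ fraction of the agent's target utility. Rounding loses at most the content of that slot, so an agent whose slots are all matched keeps a $\delta$ fraction of the target.

Taking $\delta=1/k$ gives the theorem. Any feasible LP solution and any maximum matching will do, and the proof has no induction or case analysis. Another choice of $\delta$ gives the $n$-approximation of [6, Theorem 3], which has a separate algorithm and proof there.

The LP is Golovin's. The slots and the comparison of consecutive slots are due to Shmoys and Tardos. The gap can be read as a share of a fictitious good, and such goods are a familiar way to account for unserved agents; they appear, for instance, in the hardness reduction of [5]. Our contribution is the observation that the gap and a count of unmatched slots suffice for the full theorem.

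**Organization.** Section 2 contains the algorithm and the whole proof. Section 3 derives the $n$-approximation and the exact tradeoff relative to the LP.

**Notation and Definitions.** An instance consists of a set $\mathcal A$ of $n$ agents, a set $\mathcal G$ of $m$ goods, and non-negative integer utilities $u_{ag}$ written in binary. An allocation $\pi$ partitions the goods among the agents, and agent $a$ receives utility $\sum_{g\in\pi(a)}u_{ag}$. OPT is the maximum, over all allocations, of the least utility received.

We use two textbook facts (see [9]).

* A system of linear inequalities with rational coefficients can be solved, or found infeasible, in polynomial time.
* A maximum matching $M$ of a bipartite graph can be found in polynomial time, and some set of $|M|$ vertices touches every edge (König's theorem).

## 2 Bicriteria Allocation Via One Matching

### 2.1 The LP

Following [6], for an integer $\kappa\ge0$ let $LP(\kappa)$ be the system

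$$
\begin{array}{ll}
x_{ag}\ge 0, & \forall a\in\mathcal A,\ g\in\mathcal G,\\[2pt]
\sum_{a} x_{ag}=1, & \forall g\in\mathcal G,\\[2pt]
\sum_{g} \min\{u_{ag},\kappa\}\,x_{ag}\ge\kappa, & \forall a\in\mathcal A.
\end{array}
$$

Let $\kappa^*$ be the largest integer for which it is feasible. Then $\kappa^*\ge\mathsf{OPT}$, because a bundle worth at least OPT is still worth at least OPT when the utility of each good is capped at OPT.

A solution of $LP(\kappa)$ also solves $LP(\kappa')$ for $0\le\kappa'<\kappa$, since $\min\{u,\kappa'\}\ge\frac{\kappa'}{\kappa}\min\{u,\kappa\}$. Binary search between $0$ and $\sum_{a,g}u_{ag}$ therefore finds $\kappa^*$ in polynomial time. We write $v_{ag}:=\min\{u_{ag},\kappa^*\}$.

### 2.2 Rounding with a Gap

**Algorithm:** GAP-ALLOCATE($\delta$)

> 1. Find a solution $x$ of $LP(\kappa^*)$.
> 2. Give each agent $a$ its own copy of the half-line $[0,\infty)$, and leave the *gap* $[0,\delta)$ empty. Starting at $\delta$, lay the goods end to end in non-increasing order of $v_{ag}$. Good $g$ occupies an interval $I_{ag}$ of length $x_{ag}$, closed on the left and open on the right.
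> 3. Let $s_a:=\lfloor\delta+\sum_g x_{ag}\rfloor$. The *slots* of $a$ are the intervals $[j-1,j)$ for $j=1,\dots,s_a$. Form a bipartite graph on all slots and all goods by joining each slot of $a$ to every good $g$ such that $I_{ag}$ meets the slot.
> 4. Compute a maximum matching $M$. Give each matched good to the owner of its slot. Give each other good $g$ to any agent $a$ with $x_{ag}>0$.

**Theorem 1.** *For additive utilities and any rational $\delta\in[0,1]$, GAP-ALLOCATE($\delta$) runs in deterministic polynomial time and gives at least $\lceil(1-\delta)n\rceil$ agents utility at least $\delta\kappa^*\ge\delta\cdot\mathsf{OPT}$. In particular, for any $k\in\mathbb Z_+$, the choice $\delta=1/k$ gives at least $\lceil(1-\frac1k)n\rceil$ agents utility at least $\mathsf{OPT}/k$.*

*Proof.* The number of slots is $N=\sum_a s_a\le n+m$, so the running time is polynomial in the encoding length of the instance and of $\delta$.

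*At most $\delta n$ slots are unmatched.* Weight each edge by the length of the overlap between its slot and the interval of its good. The total weight at a slot is at most 1, and the total weight at a good $g$ is at most $\sum_a x_{ag}=1$. By König's theorem, some $|M|$ vertices touch all edges, so the total weight of the graph is at most $|M|$. On the other hand, the slots are completely filled by goods except for the $n$ gaps, so the total weight is at least $N-\delta n$. Hence $N-|M|\le\delta n$.

Each unmatched slot belongs to one agent, so at least $\lceil(1-\delta)n\rceil$ agents have all their slots matched.

*Each such agent $a$ receives at least $\delta\kappa^*$.* Write $s=s_a$, and let

$$
w_j:=\sum_g v_{ag}\cdot\operatorname{length}\big(I_{ag}\cap[j-1,j)\big)
$$

be the value lying in the $j$-th unit interval of $a$. The goods end before the point $s+1$, so

$$
w_1+\dots+w_{s+1}=\sum_g v_{ag}x_{ag}\ge\kappa^*.
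$$

Goods fill at most $1-\delta$ of the first unit interval, and every $v_{ag}$ is at most $\kappa^*$. Thus $w_1\le(1-\delta)\kappa^*$.

Let $g_j$ be the good matched to the slot $[j-1,j)$. Because the goods are sorted, every good $g$ whose interval meets $[j,j+1)$ has $v_{ag}\le v_{ag_j}$. Thus $w_{j+1}\le v_{ag_j}\le u_{ag_j}$. The goods $g_1,\dots,g_s$ are distinct, so $a$ receives at least

$$
\sum_{j=1}^{s}u_{ag_j}\ \ge\ w_2+\dots+w_{s+1}\ \ge\ \kappa^*-(1-\delta)\kappa^*\ =\ \delta\kappa^*. \qquad\square
$$

## 3 An n-Approximation, and the Exact Tradeoff for the LP

Golovin's theorem is now proved. Since utilities are integers, we can also shorten the gap slightly at no cost, which saves one excluded agent.

**Corollary 1.** *For additive utilities and any given $r\in\{1,\dots,n\}$, one can find in polynomial time an allocation in which all but at most $r-1$ agents receive at least $\frac rn\kappa^*\ge\frac rn\mathsf{OPT}$.*

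*Proof.* We may assume $\kappa^*\ge1$. Apply Theorem 1 with $\delta=(r\kappa^*-\frac12)/(n\kappa^*)$. Since $\delta n<r$, all but at most $r-1$ agents receive a utility $U$ satisfying $nU\ge r\kappa^*-\frac12$. Both $nU$ and $r\kappa^*$ are integers, so $nU\ge r\kappa^*$. $\square$

The case $r=1$ is the $n$-approximation. The case $r=\lceil n/k\rceil$ leaves strictly fewer than $n/k$ agents below $\mathsf{OPT}/k$.

Measured against $\kappa^*$, the corollary is exact for all $n$ and $r$. The following example extends the integrality gap instance of [6, Lemma 5], which is the case $r=1$.

**Theorem 2.** *For all $1\le r\le n$, there is an additive instance with $\kappa^*=n$ in which every allocation gives at least $r$ agents utility at most $\frac rn\kappa^*$.*

*Proof.* Take $n-r$ common goods, each worth $n$ to everyone. For each agent, add a private good worth $r$ to that agent and $0$ to the others. Sharing the common goods equally and giving each private good to its owner solves $LP(n)$. The total utility of any fractional allocation is at most $(n-r)n+nr=n^2$, so $\kappa^*=n$. In any allocation, at least $r$ agents receive no common good, and each of them has utility at most $r=\frac rn\kappa^*$. $\square$

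**Remark.** As printed, the lower bound in [6, Theorem 5] would exclude Theorem 1 for $\delta=(1+\epsilon)/k$. The cause is a sign slip in the number of agents. For $n$ divisible by $k$, the proof there needs $\lceil(1-\frac{1+\epsilon}{k})n\rceil$ to exceed $n-\frac nk$, which requires $1-\epsilon$ in place of $1+\epsilon$. The example given there shows that rounding within the support of a particular LP solution leaves at least $n/k$ agents with utility at most $\mathsf{OPT}/k$. This is consistent with our results.

## 4 Conclusions

For additive utilities, Golovin's bicriteria theorem and his $n$-approximation both follow from the Shmoys–Tardos construction once each agent's first slot begins with a gap. The length of the gap bounds both the fraction of agents who may be excluded and the fraction of the target that the others keep.

Our allocation depends on the chosen parameter. We do not know whether a single allocation can always meet the bound $\frac rn\kappa^*$ of Corollary 1 for every $r$ at once.

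## References

[1] Arash Asadpour and Amin Saberi. An approximation algorithm for max-min fair allocation of indivisible goods. *SIAM Journal on Computing*, 39(7):2970–2989, 2010.

[2] Ivona Bezáková and Varsha Dani. Allocating indivisible goods. *ACM SIGecom Exchanges*, 5(3):11–18, 2005.

[3] Deeparnab Chakrabarty, Julia Chuzhoy, and Sanjeev Khanna. On allocating goods to maximize fairness. In *Proceedings of the 50th IEEE Symposium on Foundations of Computer Science*, 2009. arXiv:0901.0205.

[4] Yuhang Chen, Yuda Feng, Weijiang Hu, Shi Li, and Ruilong Zhang. Santa Claus and weighted Nash social welfare with subadditive valuations. arXiv:2611.05229, 2026.

[5] Sami Davies, Venkatesan Guruswami, and Xuandi Ren. Scheduling problems with constrained rejections. arXiv:2511.00184, 2025.

[6] Daniel Golovin. Max-min fair allocation of indivisible goods. Technical Report CMU-CS-05-144, Carnegie Mellon University, 2005.

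[7] Jan Karel Lenstra, David B. Shmoys, and Éva Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46:259–271, 1990.

[8] Bo Li and Ankang Sun. Toward constant-factor maximin share guarantees for subadditive valuations. arXiv:2611.05073, 2026.

[9] Alexander Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[10] David B. Shmoys and Éva Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62:461–474, 1993.
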